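# Nonconvex Tensor Completion from Noisy Data: Linear Dependence on the Rank and the Overcomplete Regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a symmetric $d\times d\times d$ tensor with $r$ rank-one components from a random sample of noisy entries. Cai, Li, Poor and Chen showed that gradient descent from a spectral start is statistically near-optimal, given about $r^4d^{3/2}$ entries and rank at most about $d^{1/6}$. We give a spectral-plus-gradient algorithm that needs $rd^{3/2}$ entries up to logarithms. The noise level it tolerates does not decrease with $r$, and it is exact without noise. Under the same deterministic incoherence conditions, with parameter $\mu$, it attains near-optimal column-wise and row-wise errors for all ranks up to order $d/\mu$. We show that beyond this order the factors need not be identifiable. For random factors, the algorithm attains near-optimal Frobenius error on the factors in the overcomplete regime, up to rank $d^{3/2}/\mathrm{polylog}\,d$.

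## 1 Introduction and motivation

### 1.1 Completing a noisy tensor with many components

Multi-way data in recommendation and imaging are often incomplete, and a sum of rank-one terms is a common model for filling them in. The number of terms need not be small compared with the dimension, so it matters how guarantees scale with it.

We use the model of Cai, Li, Poor and Chen [CLPC19]. The unknown tensor is
$$T^\star=\mathsf T(U^\star):=\sum_{a=1}^r (u_a^\star)^{\otimes3},\qquad U^\star=[u_1^\star,\dots,u_r^\star]\in\mathbb R^{d\times r}.$$
Each triple $i\le j\le l$ belongs to $\Omega$, together with its permutations, independently with probability $p$. We observe $T=T^\star+E$ on $\Omega$, where $E$ is symmetric noise. The goal is to estimate $U^\star$ and $T^\star$.

### 1.2 Computational and statistical challenges

Let $\mu$ be the incoherence parameter and $\lambda$ the size of the smallest component. The main theorem of [CLPC19] assumes a bounded condition number and, up to constants,
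$$p\ge\frac{\mu^4r^4\log^4d}{d^{3/2}},\qquad \frac\sigma\lambda\le\frac{\sqrt p}{\mu r^{3/2}d^{3/4}\log^2d},\qquad r\le\frac{d^{1/6}}{\mu\log d}.\tag{1}$$
Semidefinite programs complete a tensor exactly from about $rd^{3/2}$ noiseless entries when the factors are orthogonal [PS17], or random and asymmetric [KP20]. The published guarantees we know for exact nonconvex methods all need a higher power of $r$. This leaves two questions, both raised in [CLPC19].

> **Q1.** Can a fast algorithm reach near-optimal accuracy from about $rd^{3/2}$ noisy entries?
>
> **Q2.** How large can the rank be, and can it exceed $d$?

This paper addresses both.

## 2 Algorithm and main results

### 2.1 A two-stage nonconvex algorithm

Write $\lambda_a=\|u_a^\star\|^3$ and $u_a=u_a^\star/\|u_a^\star\|$. The algorithm is given $r,p,\mu$ and numbers $\lambda,\kappa$ with $\lambda\le\lambda_a\le\kappa\lambda$. We describe it for $\lambda=1$; otherwise, divide the data by $\lambda$ and multiply the output by $\lambda^{1/3}$. It has an undercomplete variant (U) and an overcomplete variant (O).

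With $C_0$ a large absolute constant, set
$$\delta=(2\kappa)^{-C_0},\quad \rho=\sqrt{\mu/d},\quad \eta=\tfrac14\kappa^{-4/3},\quad \eta'=\frac{\eta}{1+r\rho^2},\quad \zeta=1-\frac\eta4,$$
$$K_1=\lceil100\eta^{-1}\log d\rceil,\quad K=3K_1,\quad p_k=\frac p{100}\Big(\frac1K+\eta\zeta^{K-k}\Big).$$

**Subsampling.** We use the following independent Bernoulli masks, all supported in $\Omega$:

- a symmetric mask $\chi^{\rm sp}$ of rate $p/2$;
- $K$ masks of rate $p/(100K)$ for power iterations;
- masks $\chi_0,\dots,\chi_{K-1}$ of rates $p_k$ for gradient steps.

The last $2K$ masks have independent entries over ordered triples. All masks can be simulated exactly from $\Omega$. Indeed, the probability $\varpi$ that some mask selects some ordering of a given triple is at most $p/2+6(0.06p)<p$. For each observed triple, with probability $\varpi/p$ draw its mask entries conditionally on not all being zero. Set all other mask entries to zero. Different masks may overlap, and then they share noise.

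**Trimming.** For a closed convex set $\mathcal C$ and $\tau\ge1$, the routine $\mathrm{Trim}(X;\mathcal C,\tau)$ projects $X$ onto $\mathcal C$ and stops if $\|X\|\le2\tau$. Otherwise it clips the singular values at $\tau$ and repeats.

Suppose $X^\circ\in\mathcal C$ and $\|X^\circ\|\le\tau$. Both operations are projections onto convex sets containing $X^\circ$. Hence neither increases $\|X-X^\circ\|_F^2$, and each clipping decreases it by at least $1$. In our uses the routine therefore stops within $O(r)$ passes.

**Gradient descent.** Define
$$f(X)=\tfrac1{6p}\|\mathcal P_\Omega(\mathsf T(X)-T)\|_F^2,\qquad P(X)=(X^\top X)\circ(X^\top X),$$
where $\mathcal P_\Omega$ zeroes the entries outside $\Omega$. The mini-batch gradient $\nabla_k(X)$ has columns $p_k^{-1}\big(\chi_k\circ(\mathsf T(X)-T)\big)(\cdot,x_a,x_a)$.

> **Algorithm 1 (completion).**
>
> 1. Compute $X^{\rm init}$ by Algorithm 2.
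> 2. Take $K$ mini-batch steps.
>    - (U) Set $X^0=X^{\rm init}$ and $X^{k+1}=X^k-\eta\nabla_k(X^k)$.
>    - (O) Set $X^0=\mathrm{Trim}(X^{\rm init})$ and $X^{k+1}=\mathrm{Trim}\big(X^k-\eta\nabla_k(X^k)P(X^k)^{-1}\big)$. Here $\tau=\delta^{1/4}/\sqrt\rho$ and $\mathcal C=\{X:\|X\|_\infty\le\kappa^{1/3}\rho,\ \max_a\|x_a-x_a^{\rm init}\|\le\delta^{1/4}\sqrt\rho\}$.
> 3. Set $U^0=X^K$ and $U^{t+1}=U^t-\eta'\nabla f(U^t)$. If ever $\|U^t-U^0\|_F>d^{-12}$, replace that iterate and all later ones by $U^0$.

### 2.2 Main results

**Definition 1 (incoherence, as in [CLPC19]).** The decomposition is $\mu$-incoherent if
$$\|T^\star\|_\infty^2\le\frac{\mu\|T^\star\|_F^2}{d^3},\qquad\|u_a\|_\infty^2\le\frac\mu d,\qquad\langle u_a,u_b\rangle^2\le\frac\mu d\quad(a\ne b).$$

**Assumption 1 (noise).** The entries $E_{ijl}$, $i\le j\le l$, are independent of each other, of $\Omega$ and of the factors. They satisfy $\mathbb Ee^{sE_{ijl}}\le e^{s^2\sigma^2/2}$ for all real $s$.

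Our bounds are expressed through
$$\mathsf{err}_t=d^{-8}\Big(1-\frac{\eta'}2\Big)^t+\frac\sigma\lambda\sqrt{\frac{d\log d}p},\qquad C_\kappa=(2\kappa)^{C},$$
where $C$ is an absolute constant.

**Theorem 1 (deterministic factors).** Let the decomposition be $\mu$-incoherent with $\mu\le d^{1/6}$, and suppose
$$p\ge\frac{\mu r\log^4d}{\delta^2d^{3/2}},\qquad\frac\sigma\lambda\le\frac{\delta\sqrt p}{d^{3/4}\log^2d},\qquad r\le\frac{\delta^2d}\mu.\tag{2}$$
With probability $1-O(d^{-10})$, after one relabeling of the columns, variant (U) satisfies for all $t\ge0$
$$\max_a\|u_a^t-u_a^\star\|\le C_\kappa\,\mathsf{err}_t\,\lambda^{1/3},\qquad\|U^t-U^\star\|_{2,\infty}\le C_\kappa\,\mathsf{err}_t\,\|U^\star\|_{2,\infty},$$
$$\|U^t-U^\star\|_\infty\le C_\kappa\Big(1+\frac{\mu r}{d^{3/4}}\Big)\mathsf{err}_t\,\frac{\lambda^{1/3}}{\sqrt d}.$$

The rank condition in (2) has the best possible order.

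**Proposition 2.** For every $32\le\mu\le d$ there are $r\le16d/\mu$ and a tensor with two different $\mu$-incoherent decompositions into $r$ terms, both with $\kappa\le2$.

Recovering overcomplete factors therefore needs more than Definition 1. Randomness of the factors is enough.

**Theorem 3 (random, possibly overcomplete factors).** Let $u_1,\dots,u_r$ be independent and uniform on the unit sphere, with fixed weights $\lambda_a\in[\lambda,\kappa\lambda]$ and $r\ge\sqrt d$. Suppose
$$1\ge p\ge\frac{r\log^{10}d}{\delta^2d^{3/2}},\qquad\frac\sigma\lambda\le\frac{\delta\sqrt p}{d^{3/4}\log^2d}.\tag{3}$$
With probability $1-O(d^{-1/4})$, after one relabeling, variant (O) with $\mu=\log^5d$ satisfies for all $t\ge0$
$$\|U^t-U^\star\|_F\le C_\kappa\,\mathsf{err}_t\,\|U^\star\|_F.$$

**Corollary 4.** Let $T^t=\mathsf T(U^t)$. On the event of Theorem 1,
$$\|T^t-T^\star\|_F\le C_\kappa\mathsf{err}_t\|T^\star\|_F,\qquad\|T^t-T^\star\|_\infty\le C_\kappa\sqrt{\mu^3r}\,\mathsf{err}_t\|T^\star\|_\infty.$$
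On the event of Theorem 3, the first bound holds with an extra factor $\sqrt{1+r/d}$.

We list the main consequences for bounded $\kappa$.

1. *Sample size.* The factor $\mu^4r^4$ in (1) becomes $\mu r$. Since (1) implies (2) and $\mu\le d^{1/6}$, Theorem 1 covers every instance of the earlier theorem, with error bounds at least as strong.
2. *Rank.* The range grows from $d^{1/6}/(\mu\log d)$ to the optimal order $d/\mu$. For random factors it grows to $d^{3/2}/\log^{10}d$.
3. *Noise.* The condition involves neither $r$ nor $\mu$. At $p=1$ it is, up to logarithms, the conjectured computational threshold for a single component [ZX18].
4. *Accuracy.* Under Gaussian noise, moving one coordinate of one factor by a small $h$ changes the law of the data by $O(p\lambda^{4/3}h^2/\sigma^2)$ in Kullback–Leibler divergence. The natural error per coordinate is thus $\sigma\lambda^{-2/3}/\sqrt p$. Both theorems reach it on average, up to $\sqrt{\log d}$. Theorem 1 reaches it in every coordinate, up to the same factor, when $\mu r\le d^{3/4}$.
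5. *Running time.* We count a truncated eigendecomposition as $O(\log d)$ block power steps, since each one used has a constant-factor gap. Up to factors polynomial in $\kappa$ and $\log d$, steps 1–2 cost $|\Omega|r^2+dr^4+r^6$ in (U) and $r^2d^4+r^5$ in (O). Each later step costs $O(|\Omega|r)$. For polylogarithmic $r$ the time is nearly linear.

| Work | Factors | Entries | Rank | Recovery |
|---|---|---|---|---|
| [JO14] | orthogonal | $r^5d^{3/2}$ | $d^{3/10}$ | exact |
| [CLPC19] | incoherent | $r^4d^{3/2}$ | $d^{1/6}$ | exact; near-optimal under noise |
| [TMPTC22] | Tucker model | $r^{5/2}d^{3/2}$ | at most $d^{3/5}$ | exact |
| [BM16], semidefinite | incoherent | $rd^{3/2}$ | $d^{3/2}$ | approximate |
| [MS18] | random | $rd^{3/2}$ | $d^{3/2}$ | approximate |
| [PS17], semidefinite | orthogonal | $rd^{3/2}$ | $d$ | exact |
| [KP20], semidefinite | random, asymmetric | $rd^{3/2}$ | $d^{3/2}$ | exact |
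| Theorem 1 | incoherent | $rd^{3/2}$ | $d$ | exact; near-optimal under noise |
| Theorem 3 | random | $rd^{3/2}$ | $d^{3/2}$ | exact; factors near-optimal under noise |

*Table 1. Guarantees with $\mu$, $\kappa$ and logarithms suppressed.*

### 2.3 Notation

We write $\|\cdot\|$ for the Euclidean, spectral or tensor operator norm. The largest entry in modulus is $\|\cdot\|_\infty$, and the largest row norm is $\|\cdot\|_{2,\infty}$. The symbol $\circ$ is the entrywise product. A tensor $A$ is also viewed as a trilinear form, with slices $A_i=A(e_i,\cdot,\cdot)$. Vectors in $\mathbb R^{n^2}$ are identified with $n\times n$ matrices.

The matrix $X\odot Y$ has columns $x_a\otimes y_a$. Since $(X\odot Y)z=X\,\mathrm{diag}(z)Y^\top$,
$$\|X\odot Y\|=\|Y\odot X\|\le\|Y\|\max_a\|x_a\|.\tag{4}$$
Put $\bar U=[u_1,\dots,u_r]$, $G=\bar U^\top\bar U$, $\Lambda=\mathrm{diag}(\lambda_a)$ and $\Pi_a=u_au_a^\top$.

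From now on $\lambda=1$. We write $x\lesssim y$ or $x=O(y)$ if $|x|\le(2\kappa)^Cy$ for an absolute $C$ that does not depend on $C_0$. We write $x\ll y$ or $x=o(y)$ if $x\lesssim\delta^cy$ for an absolute $c>0$. The constant $C_0$ is chosen last, so $\ll$ absorbs any fixed power of $2\kappa$. "W.h.p." means with probability at least $1-d^{-30}$, and it is invoked fewer than $d^{10}$ times.

## 3 Initialization

### 3.1 Step 1: estimating the span of the squared factors

The method of [CLPC19] starts from the span of the $u_a$, which carries no information once it fills $\mathbb R^d$. We instead estimate the span of the matrices $u_au_a^\top$.

Let $A=(2/p)\chi^{\rm sp}\circ T$ and define
$$\widehat B=\mathrm{offdiag}\Big(\sum_iA_i^2\Big),\qquad\widehat\Phi=\mathrm{del}\Big(\sum_iA_i\otimes A_i\Big).$$
Here $\mathrm{del}$ zeroes the principal block indexed by the pairs $(j,j)$. The population counterpart is
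$$\Phi=\sum_iT_i^\star\otimes T_i^\star=\sum_{a,b}\lambda_a\lambda_bG_{ab}\,\Pi_a\otimes\Pi_b.\tag{5}$$
The terms with $a=b$ span the subspace we want. Write $\Phi_{\rm off}$ for the sum of the other terms. In (U) we make it small by whitening, and in (O) it is small by cancellation.

### 3.2 Step 2: retrieving the factors from the subspace

#### 3.2.1 Procedure

> **Algorithm 2 (initialization).**
>
> 1. Form a symmetric $n^2\times n^2$ matrix $\Psi$.
>    - (U) Let $L\in\mathbb R^{n\times d}$ have one row $s^{-1/2}w^\top$ for each eigenpair $(s,w)$ of $\widehat B$ with $s\ge1/2$. Set $\Psi=(L\otimes L)\widehat\Phi(L\otimes L)^\top$.
>    - (O) Set $n=d$ and $L=I$. Let $\Psi$ be $\widehat\Phi$ with all rows and columns indexed by pairs $(j,j)$ zeroed.
> 2. Let $Z=[Z_1,\dots,Z_r]$ hold the top $r$ eigenvectors of $\Psi$. Let $\mathcal M$ be the symmetric $r^2\times r^2$ matrix of the quadratic form $Y\mapsto\sum_c\|\sum_{a,b}Y_{ab}Z_aZ_cZ_b\|_F^2$.
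> 3. Compute $\hat f_1,\dots,\hat f_r$ by Algorithm 3.
> 4. For each $a$, let $y$ be the top left singular vector of the matrix $Z\hat f_a$, and set $x=L^\top y/\|L^\top y\|$. For each power mask $\chi$ in turn, compute $z=\frac{100K}p(\chi\circ T)(\cdot,x,x)$ and set $x=z/\|z\|$. Output $x_a^{\rm init}=z/\|z\|^{2/3}$ for the last $z$.

In the next algorithm, $c_\star$ is a small absolute constant.

> **Algorithm 3 (retrieval).** Start from an empty list $\widehat F$. Repeat the following at most $\lceil\log_22r\rceil$ times, while $k=r-|\widehat F|$ is positive.
>
> 1. Set $\widetilde F=\mathrm{Trim}(\widehat F;\mathcal C,1)$, where $\mathcal C$ lets each column of $\widehat F$ move by at most $c_\star$.
> 2. Arrange the top $k$ eigenvectors of $\mathcal M-(\widetilde F\odot\widetilde F)(\widetilde F\odot\widetilde F)^\top$ as an $r\times r\times k$ tensor $\mathcal Z$. Clip at $1$ the singular values of its mode-1 unfolding, and then those of its mode-2 unfolding.
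> 3. Repeat $\lceil r^2\log^2d\rceil$ times. Draw $\xi\sim N(0,I_k)$ and take the top left singular vector $x$ of $\mathcal Z(\cdot,\cdot,\xi)$. If $\langle x\otimes x,\mathcal M(x\otimes x)\rangle\ge0.9$, compute the top left singular vector of the matrix $\mathcal M(x\otimes x)$. Append it to $\widehat F$ if its inner products with all listed vectors are at most $1/2$ in modulus.

#### 3.2.2 Intuition

The product $\Pi_a\Pi_c\Pi_b$ is small unless $a=b=c$. So the form in step 2 of Algorithm 2 measures the diagonal of $Y$ in an unknown orthonormal basis of $\mathbb R^r$, with one basis vector per factor. This turns the problem into an orthogonal decomposition in dimension $r$, even when $r>d$.

## 4 Related work

The closest work is [CLPC19], whose estimator was later equipped with confidence intervals [CPC23]. Liu and Moitra [LM20] allow strongly correlated, linearly independent factors, at the cost of an unspecified power of $r$ in their headline bound. Tucker methods [XYZ21, TMPTC22] treat a larger model class, whose core alone has $r^3$ unknowns. Kivva and Potechin [KP20, Question 1.10] ask for a scalable exact method using about $rd^{3/2}$ entries. For matrices, nonconvex completion with sample size linear in the rank appears in [CLY26].

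Fully observed random tensors of rank up to $d^{3/2}/\mathrm{polylog}\,d$ can be decomposed by sum-of-squares [MSS16] or spectrally [DdLST22]. Theorem 3 allows missing entries and noise in this range. Under pairwise incoherence alone, Kruskal-type criteria give uniqueness up to rank of order $\sqrt{d/\mu}$ [LC10].

Several ingredients come from earlier work:

- Diagonal reweighting or deletion is used in [MS18, CLPC19]. The matrix $\sum_iA_i\otimes A_i$ appears in [BM16, MS18], and the bound on $\Phi_{\rm off}$ for random factors is due to Ge and Ma [GM15].
- Our matrix $\mathcal M$ is a variant of the subspace lifting of Hopkins, Schramm and Shi [HSS19].
- Algorithm 3 follows the clipping, Gaussian rounding and deflation scheme of Schramm and Steurer [SS17]. We add Trim so that deflation errors do not accumulate.
- Whitening and power iterations follow [AGHKT14, AGJ14], and the preconditioner $P^{-1}$ is that of alternating least squares.
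- Resampling, followed by a finish in a tiny convex neighborhood, is used in [LM20].

## 5 Analysis

We first show that the gradient stage converges from a good start, and then that Algorithm 2 supplies one. Two preliminary lemmas are proved in Appendix D.

**Lemma 5 (factors).** In regime (O), the following holds with probability $1-O(d^{-1/4})$; in regime (U) it always holds. Definition 1 is satisfied, $d\ge\delta^{-2}$, $\mu\le d^{1/6}$, and
$$\rho\le\delta,\quad r\rho^3\le\delta^2,\quad\rho\|\bar U\|^2\lesssim\delta,\quad G\circ G\succeq(1-o(1))I,\quad r/2\le\|T^\star\|_F^2\lesssim r,$$
$$\max_i\|T_i^\star\|\lesssim1,\qquad\Big\|\sum_i(T_i^\star)^2\Big\|\lesssim\sqrt d.\tag{6}$$
In (O), let $Q$ have columns $\mathrm{offdiag}(\Pi_a)$, and let $M_a=\sum_{b\ne a}\lambda_bG_{ab}\Pi_b$. Then also
$$\|Q^\top Q-I\|+\|\Phi_{\rm off}\|\lesssim\delta,\quad\|M_a\|\lesssim\sqrt{\delta\rho},\quad\|T^\star\|\lesssim1,\quad\|\bar U\|^2\lesssim1+\frac rd,$$
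and $\sum_a\langle u_a,x\rangle^4\le2\|x\|^4$ for all $x$.

In particular $\|\bar U\|\le\rho^{-1/2}\le d^{1/4}$.

**Lemma 6 (noise).** W.h.p.,
$$\|E\|_\infty\lesssim\sigma\sqrt{\log d},\qquad\|E\|\lesssim\sigma\sqrt d\le\delta d^{-1/4},\qquad\max_{i,a}\sum_{j,l}E_{ijl}^2u_{aj}^2u_{al}^2\lesssim\sigma^2.$$
In (U), define $N^0=[E(\cdot,u_a^\star,u_a^\star)]_a$ and
$$\mathcal V=\{e_i\}_i\cup\{u_a\}_a\cup\{d^{1/4}E(e_i,u_a,\cdot)\}_{i,a}.$$
Then w.h.p. $\|N^0\|\lesssim\sigma\sqrt d$, and the entries of $N^0$ and $\bar U^\top N^0$ are $O(\sigma\sqrt{\log d})$. Moreover, every $v\in\mathcal V$ satisfies
$$\|v\|\le1,\qquad|\langle v,u_b\rangle|\le\rho\ \text{ unless }v=u_b,\qquad|E(v,u_b,u_b)|\lesssim d^{1/4}\sigma\sqrt{\log d}.$$

The third family in $\mathcal V$ controls the dependence caused by noise that is shared between masks.

### 5.1 Analysis for local convergence

Put $\epsilon=\sigma\sqrt{\log d/p}$ and $\bar\epsilon=\epsilon+d^{-15}$. The next three lemmas are proved in Appendix A.

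**Lemma 7 (mini-batch steps, U).** Suppose that for all $a$,
$$\|x_a^{\rm init}-u_a^\star\|\ll\sqrt\rho,\qquad\max_{v\in\mathcal V}|\langle v,x_a^{\rm init}-u_a^\star\rangle|\ll\rho.\tag{7}$$
Then w.h.p. $\Delta=X^K-U^\star$ satisfies
$$\max_a\|\Delta_a\|\lesssim\sqrt d\,\bar\epsilon,\qquad\|\Delta\|_{2,\infty}\lesssim\sqrt d\,\bar\epsilon\,\|\bar U\|_{2,\infty},\qquad\|\Delta\|_\infty\lesssim(1+\mu r/d^{3/4})\bar\epsilon.$$

**Lemma 8 (mini-batch steps, O).** Suppose that
$$\max_a\|x_a^{\rm init}-u_a^\star\|\le\delta^{1/4}\sqrt\rho.\tag{8}$$
Then w.h.p. $\|X^K-U^\star\|_F\lesssim\sqrt{rd}\,\bar\epsilon$.

**Lemma 9 (full gradient steps).** W.h.p. the following holds whenever $\|X^K-U^\star\|_F\lesssim\sqrt{rd}\,\bar\epsilon$. For every $t$, at least one of these is true:

- (i) $\epsilon\ge d^{-15}$ and $\|U^t-X^K\|_F\le\epsilon$;
- (ii) $\|U^t-U^\star\|_\infty\lesssim\epsilon+d^{-9}(1-\eta'/2)^t$.

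### 5.2 Analysis for initialization: Part 1 (subspace estimation)

The remaining lemmas are proved in Appendix B.

**Lemma 10.** W.h.p., $\|\widehat B-\mathrm{offdiag}\sum_i(T_i^\star)^2\|+\|\widehat\Phi-\mathrm{del}\,\Phi\|\lesssim\delta$.

Let $v_a=Lu_a/\|Lu_a\|$ and $V=[v_a]_a$. Put $D_a=0$ in (U) and $D_a=\mathrm{diag}(u_a\circ u_a)$ in (O). Let $Q$ have columns $Q_a=v_av_a^\top-D_a$; in (O) this agrees with Lemma 5. Finally, set
$$\rho_V=\max_{a\ne b}|\langle v_a,v_b\rangle|,\qquad\rho_D=\sqrt r\max_a\|D_a\|.$$

**Lemma 11.** On the event of Lemma 10, there is an orthogonal matrix $F=[f_1,\dots,f_r]$ with
$$\|ZF-Q\|+\rho_V\|V\|^2+\rho_D\|V\|\ll1.$$
In (U), moreover, $\|V\|\le2$ and $\lambda_a\|Lu_a\|=1+o(1)$.

### 5.3 Analysis for initialization: Part 2 (retrieval of the factors)

**Lemma 12 (lifting).** Under the conclusion of Lemma 11,
$$\varepsilon_0:=\Big\|\mathcal M-\sum_a(f_a\otimes f_a)(f_a\otimes f_a)^\top\Big\|\ll1.$$

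**Lemma 13 (rounding).** If $\varepsilon_0$ is below a small absolute constant, then w.h.p. Algorithm 3 returns $r$ vectors. Up to order and signs, they satisfy $\|\hat f_a-f_a\|\le C\varepsilon_0$ for an absolute $C$.

**Lemma 14 (power iterations).** Under the conclusions of Lemmas 11–13, w.h.p. $X^{\rm init}$ satisfies (7) in regime (U) and (8) in regime (O).

*Proof of Theorems 1 and 3.* Lemmas 10–14 verify the hypothesis of Lemma 7 or Lemma 8, and hence that of Lemma 9. A $d\times r$ matrix with entries at most $h$ has column norms at most $\sqrt d\,h$. Its row norms are at most $\sqrt r\,h\le\sqrt d\,h\|\bar U\|_{2,\infty}$.

In case (ii) of Lemma 9, this gives all the claimed bounds. In case (i) we have $\bar\epsilon\le2\epsilon$, and the same observation transfers the bounds from $X^K$ to $U^t$. ∎

## 6 Discussion

About $rd^{3/2}$ noisy entries suffice for near-optimal recovery of the factors by spectral and gradient steps. This holds up to the order of rank that incoherence alone permits, and well beyond $r=d$ for random factors.

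Several limitations remain. Unlike [CLPC19], we use subsampling before the final gradient phase. The conditions depend polynomially on $\kappa$, and the initialization costs a high power of $r$. In the overcomplete regime we prove no row-wise bound, and the tensor error in Corollary 4 loses a factor $\sqrt{1+r/d}$. Finally, we do not prove that $rd^{3/2}$ entries are necessary for efficient algorithms.

## Appendix A. Proofs for local convergence

### A.1 One mini-batch step

Condition on $E$ and on everything used before $\chi_k$. Write $X=X^k$, $\Delta=X-U^\star$, $P=P(X)$, and
$$R=\mathsf T(X)-T^\star=\sum_a\big(\Delta_a\otimes x_a\otimes x_a+u_a^\star\otimes\Delta_a\otimes x_a+u_a^\star\otimes u_a^\star\otimes\Delta_a\big).\tag{9}$$
Assume $\|X\|_\infty\lesssim\rho$ and $\max_a\|\Delta_a\|\le\sqrt\rho$. Both inductions below maintain these bounds. Expanding the gradient gives
$$\nabla_k(X)=\Delta P+\bar U\Xi-N^{\mathsf d}-N^{\mathsf e}+N^{\mathsf r},\qquad\Xi_{ba}=\lambda_b^{1/3}\langle\Delta_b,x_a\rangle\langle x_b+u_b^\star,x_a\rangle.\tag{10}$$
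The $a$-th columns of $N^{\mathsf d},N^{\mathsf e},N^{\mathsf r}$ are obtained by evaluating, respectively, $E$, $(\chi_k/p_k-1)\circ E$ and $(\chi_k/p_k-1)\circ R$ at $(\cdot,x_a,x_a)$. Split
$$\Xi=\Xi^0+\Xi',\qquad\Xi^0=\mathrm{diag}\big(2\lambda_a^{4/3}\langle u_a,\Delta_a\rangle\big),\qquad|\Xi'_{aa}|\lesssim\|\Delta_a\|^2.$$

Let $\pi=r\rho^4\log d/p_k$. Since $p_k\gtrsim p/\log d$, we have $\pi\lesssim\delta^2\mu/\sqrt d$ in both regimes, and $\pi\lesssim\delta^2\rho$ in (O). For fixed $\|v\|\le1$, Bernstein's inequality gives w.h.p.
$$|\langle v,N_a^{\mathsf e}\rangle|\lesssim\sigma\sqrt{\log d/p_k},\tag{11}$$
$$|\langle v,N_a^{\mathsf r}\rangle|\lesssim\sqrt{\pi/r}\,\big(\max_i\|R_i\|_F+\|\Delta\|_{2,\infty}\big),\qquad\|N_a^{\mathsf r}\|\lesssim\sqrt{\pi/r}\,\big(\|R\|_F+\|\Delta\|_{2,\infty}\big).\tag{12}$$

For (11), Lemma 6 gives
$$\sum_{j,l}E_{ijl}^2x_{aj}^2x_{al}^2\lesssim\sigma^2(1+\|\Delta_a\|^2\log d)\lesssim\sigma^2,$$
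so the variance is $O(\sigma^2/p_k)$. The summands are $O(\sigma\rho^2\sqrt{\log d}/p_k)$, and $\rho^4\log^2d\lesssim p_k$.

For (12), the variances are $O(\rho^4\max_i\|R_i\|_F^2/p_k)$ and $O(\rho^4\|R\|_F^2/p_k)$. The summands are $O(\rho^2\|R\|_\infty/p_k)$, and (9) gives $\|R\|_\infty\lesssim\sqrt r\rho^2\|\Delta\|_{2,\infty}$.

Define $\epsilon_k=C_1\sigma\sqrt{\log d/p_k}+d^{-15}$, where $1\le C_1\lesssim1$ is fixed below. Then
$$\epsilon_{k+1}\ge\zeta\epsilon_k,\qquad\epsilon_k\lesssim\delta d^{-3/4},\qquad\epsilon_K\lesssim\bar\epsilon.$$
Suppose a sequence obeys $h_{k+1}\le(1-\eta/2)h_k+H\epsilon_k$ for $k\ge k_0$. Induction gives $h_k\le\zeta^{k-k_0}h_{k_0}+4H\epsilon_k/\eta$. Since $\zeta^{K_1}\le d^{-25}$,
$$h_{k_0}\le d\ \text{ and }\ H\ge1\quad\Longrightarrow\quad h_k\lesssim H\epsilon_k\ \text{ for }k\ge k_0+K_1.\tag{13}$$

### A.2 Proof of Lemma 7

Put $\gamma=\sqrt r\rho\le\delta$, and note that $\sqrt{r/d}\le\|\bar U\|_{2,\infty}\le\gamma$.

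**Step 1: column norms and incoherence.** We prove by induction that
$$\|\Delta_a\|\le\alpha_k:=\sqrt\rho\,\vartheta\zeta^k+\sqrt d\,\epsilon_k,\qquad\max_{v\in\mathcal V}|\langle v,\Delta_a\rangle|\le\beta_k:=\rho\,\vartheta\zeta^k+d^{1/4}\epsilon_k.\tag{14}$$
By (7), this holds at $k=0$ for some $\vartheta\ll1$. Dropping the index $k$, we have
$$\alpha\ll\sqrt\rho,\qquad\alpha^2\ll\beta\ll\rho,\qquad d^{-1/4}\alpha\le\beta\le\sqrt\rho\,\alpha.$$
Thus (14) gives $\|X\|_\infty\lesssim\rho$ and $|\langle\Delta_b,x_a\rangle|\lesssim\beta$. For $a\ne b$ it gives $|\langle x_a,x_b\rangle|+|\langle x_a,u_b\rangle|\lesssim\rho$, and hence $|\Xi_{ba}|\lesssim\rho\beta$. The symmetric matrix $P'=P-\Lambda^{4/3}$ has absolute row sums $O(\alpha+\gamma^2)\ll1$.

We now treat the terms of $\Delta-\eta\nabla_k(X)$ in turn.

*Main term.* The $a$-th column of $\Delta-\eta(\Delta\Lambda^{4/3}+\bar U\Xi^0)$ is $\big(I-\eta\lambda_a^{4/3}(I+2\Pi_a)\big)\Delta_a$. Its norm is at most $(1-\eta)\alpha$. Its inner product with any $v\in\mathcal V$ is at most $(1-\eta+\rho)\beta$ in modulus.

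*Interactions.* The matrix $\Delta P'$ contributes $o(\alpha)$ and $o(\beta)$ to the two bounds. Also
$$\|\bar U\Xi'e_a\|\lesssim\alpha^2+\rho^{-1/2}\gamma\beta\ll\alpha,\qquad|v^\top\bar U\Xi'e_a|\lesssim\alpha^2+(1+r\rho)\rho\beta\ll\beta.$$

*Noise.* By Lemma 6, $\|N_a^{\mathsf d}\|\lesssim\sigma\sqrt d$ and
$$|\langle v,N_a^{\mathsf d}\rangle|\lesssim d^{1/4}\sigma\sqrt{\log d}+\|E\|\alpha,\qquad\|E\|\alpha\ll\beta.$$
The term $N^{\mathsf e}$ is covered by (11).

*Sampling.* By Gershgorin's theorem, $X\odot X$, $U^\star\odot X$ and $U^\star\odot U^\star$ have norm $O(1)$. Hence $\|R\|_F\lesssim\|\Delta\|_F$. Separating the diagonal of the Gram matrices, and using $\|\Delta^\top\Delta\|_F\le\sqrt r\alpha\|\Delta\|$, gives
$$\|\Delta\odot X\|^2+\|U^\star\odot\Delta\|^2\lesssim\alpha^2+\gamma\alpha\|\Delta\|.$$
So (9) and (12) yield
$$\|N_a^{\mathsf r}\|\lesssim\delta\sqrt\mu\,d^{-1/4}\alpha,\qquad|\langle v,N_a^{\mathsf r}\rangle|\lesssim\delta\sqrt{\mu/r}\,d^{-1/4}\,\Gamma,\tag{15}$$
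where $\Gamma=\|\Delta\|_{2,\infty}+\|\bar U\|_{2,\infty}(\alpha^2+\gamma\alpha\|\Delta\|)^{1/2}$. Since $\|\Delta\|\le\sqrt r\alpha$ and $1+r\rho\le1/\rho$,
$$\Gamma\le\sqrt r(\beta+\sqrt\rho\,\alpha)\le2\sqrt r\mu^{1/4}\beta.$$
The two bounds in (15) are therefore $o(\alpha)$ and $o(\beta)$.

Altogether, the new errors are at most
$$(1-\eta/2)\alpha+O\big(\sqrt d\,\sigma\sqrt{\log d/p_k}\big)\quad\text{and}\quad(1-\eta/2)\beta+O\big(d^{1/4}\sigma\sqrt{\log d/p_k}\big).$$
The hidden constants do not involve $C_1$. For $C_1$ large enough, these quantities are at most $\zeta\alpha_k\le\alpha_{k+1}$ and $\zeta\beta_k\le\beta_{k+1}$. This proves (14) and the column bound.

**Step 2: row norms.** For $k\ge K_1$, (14) holds with $\alpha=2\sqrt d\,\epsilon_k\ll d^{-1/4}$ and $\beta=2d^{1/4}\epsilon_k$. Define the norm
$$\theta(Y)=\max\Big\{\frac{\|\bar U^\top Y\|_F}{\sqrt r},\ \frac{\|Y\|}{d^{1/4}},\ \frac{\|Y\|_{2,\infty}}{\|\bar U\|_{2,\infty}}\Big\},\qquad\theta_k=\theta(\Delta).$$
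If the entries of $\bar U^\top Y$ are $O(\epsilon_k)$, the first ratio is $O(\alpha)$. If the entries of $Y$ are $O(\epsilon_k)$, so is the third. We bound each term in (10).

- Since $\|I-\eta P\|\le1-3\eta/4$, we have $\theta(\Delta(I-\eta P))\le(1-3\eta/4)\theta_k$.
- We have $\|X^\top\Delta\|_F\lesssim\sqrt r\theta_k+d^{1/4}\theta_k\sqrt r\alpha\lesssim\sqrt r\theta_k$. So $\|\Xi\|\lesssim\alpha+\rho\|X^\top\Delta\|_F\lesssim\alpha+\delta\theta_k$. Moreover $\theta(\bar U\Xi)\le2\|\Xi\|$, because $\|G\|_F\le2\sqrt r$.
- Lemma 6 gives $\theta(N^0)\lesssim\alpha$. The difference $N^1=N^{\mathsf d}-N^0$ has $\|N^1\|_F\lesssim\sqrt r\,d^{-1/4}\alpha$, which makes its first two ratios $O(\alpha)$. By the third family in $\mathcal V$,
$$|N^1_{ia}|\le2|E(e_i,u_a^\star,\Delta_a)|+\|E\|\alpha^2\lesssim d^{-1/4}\beta\lesssim\epsilon_k.$$
- By (11), the entries of $N^{\mathsf e}$ and $\bar U^\top N^{\mathsf e}$ are $O(\epsilon_k)$. Apply matrix Bernstein with variance $O(d\sigma^2\log d/p_k)$ and summands $O(\sigma\rho^2\sqrt{r\log d}/p_k)$. It gives $\|N^{\mathsf e}\|\lesssim\epsilon_k\sqrt{d\log d}\lesssim d^{1/4}\alpha$.
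- By (15), $\|N^{\mathsf r}\|\lesssim\sqrt{\mu r}\,d^{-1/4}\alpha\le d^{1/4}\alpha$. Also
$$\Gamma\lesssim\|\bar U\|_{2,\infty}(\theta_k+\alpha)(1+\gamma d^{1/4})^{1/2}.\tag{16}$$
Since $\sqrt\mu\le d^{1/8}$, (15) bounds the other two ratios of $N^{\mathsf r}$ by $O(\delta(\theta_k+\alpha))$.

Hence $\theta_{k+1}\le(1-\eta/2)\theta_k+O(\sqrt d\,\epsilon_k)$. As $\theta_{K_1}\le d$, (13) gives $\theta_k\lesssim\sqrt d\,\epsilon_k$ for $k\ge2K_1$. This proves the row bound.

**Step 3: entries.** Let $k\ge2K_1$ and $\phi=\mu r/d^{3/4}=\gamma^2d^{1/4}$. The absolute column sums of $I-\eta P$ are at most $1-3\eta/4$. The entries of $N^{\mathsf d}$ and $N^{\mathsf e}$ are $O(\epsilon_k)$ by Step 2. Next,
$$\|\bar U\Xi\|_\infty\lesssim\rho(1+r\rho)\beta\lesssim(1+\phi)\epsilon_k.$$
By (15), (16) and $\mu\le d^{1/6}$,
$$\|N^{\mathsf r}\|_\infty\lesssim\mu d^{-1/4}(1+\gamma d^{1/4})^{1/2}\epsilon_k\lesssim(1+\phi)\epsilon_k.$$
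A final application of (13) completes the proof. ∎

### A.3 Proof of Lemma 8

By (8) and Lemma 5, $U^\star\in\mathcal C$ and $\|U^\star\|\le\tau$. So Trim never increases the error. Every iterate satisfies
$$\|X\|_\infty\lesssim\rho,\qquad\|X\|\le2\tau,\qquad\max_a\|\Delta_a\|\le\alpha:=2\delta^{1/4}\sqrt\rho.$$
By (10), the error before trimming is
$$(1-\eta)\Delta-\eta\bar U\Xi^0P^{-1}-\eta\big(\bar U\Xi'-N^{\mathsf d}-N^{\mathsf e}+N^{\mathsf r}\big)P^{-1}.$$

*The preconditioner.* Let $P_\star=\Lambda^{2/3}(G\circ G)\Lambda^{2/3}\succeq(1-o(1))I$. By (4), $\|X\odot X-U^\star\odot U^\star\|\lesssim\alpha\tau\ll1$. Hence $P$ lies between $(1-o(1))P_\star$ and $(1+o(1))P_\star$. It follows that $\|P^{-1}\|\le2$ and $\|P^{-1}-P_\star^{-1}\|\ll1$. The rows of
$$P_\star^{-1}-\Lambda^{-4/3}=\Lambda^{-2/3}(I-G\circ G)(G\circ G)^{-1}\Lambda^{-2/3}$$
have norm $O(\sqrt r\rho^2)$. Since $\Xi^0$ is diagonal and $\|\bar U\|\sqrt r\rho^2\le\delta$,
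$$\|\bar U\Xi^0(P^{-1}-\Lambda^{-4/3})\|_F\ll\|\Delta\|_F.$$
Up to this error, the first two terms have columns $((1-\eta)I-2\eta\Pi_a)\Delta_a$. Their Frobenius norm is then at most $(1-\eta)\|\Delta\|_F$.

*Interactions.* Let $Y=\bar U^\top\Delta$. Because $\alpha^2\le\rho$, for $a\ne b$ we have
$$|\Xi_{ba}|\lesssim\rho\big(|\langle\Delta_b,x_a\rangle|+|Y_{ab}|+|Y_{ba}|\big)+Y_{ab}^2+Y_{ba}^2.$$
Lemma 5 gives $\sum_{a,b}Y_{ab}^4\le2\alpha^2\|\Delta\|_F^2$. So $\|\Xi'\|_F\lesssim(\rho\tau+\alpha)\|\Delta\|_F\ll\sqrt\rho\|\Delta\|_F$, and therefore $\|\bar U\Xi'\|_F\ll\|\Delta\|_F$.

*Noise and sampling.* By Lemma 6 and (11), $\|N^{\mathsf d}\|_F+\|N^{\mathsf e}\|_F\lesssim\sqrt{rd}\,\epsilon_k$. By (4) and (9), $\|R\|_F\lesssim\tau\|\Delta\|_F$. Then (12) gives $\|N^{\mathsf r}\|_F\lesssim\sqrt\pi\,\tau\|\Delta\|_F\ll\|\Delta\|_F$.

The new error is thus at most $(1-\eta/2)\|\Delta\|_F+O(\sqrt{rd}\,\epsilon_k)$. Apply (13). ∎

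### A.4 Proof of Lemma 9

If $\epsilon\ge d^{-12}$, the safeguard in step 3 of Algorithm 1 gives (i). Assume from now on that $\epsilon<d^{-12}$.

*The Hessian.* Let $J$ be the derivative of $\mathsf T$ at $U^\star$. Put $\mathcal H=J^\top J/3$ and $\widehat{\mathcal H}=J^\top\mathcal P_\Omega J/(3p)$. For $Y=[y_a]_a$,
$$\langle Y,\mathcal HY\rangle=\langle Y,YP(U^\star)\rangle+2\sum_{a,b}\langle u_a^\star,u_b^\star\rangle\langle y_a,u_b^\star\rangle\langle y_b,u_a^\star\rangle.$$
In the last sum, the terms with $a=b$ contribute between $0$ and $2\kappa^{4/3}\|Y\|_F^2$. The others contribute $O(\rho\|\bar U\|^2\|Y\|_F^2)$. So the spectrum of $\mathcal H$ lies in $[1-o(1),\,3/(4\eta')+o(1)]$.

The rows of $J$ have squared norm $O(r\rho^4)$. Matrix Bernstein therefore gives, w.h.p.,
$$\|\mathcal H^{-1/2}\widehat{\mathcal H}\mathcal H^{-1/2}-I\|\lesssim\sqrt{r\rho^4\log d/p}\ll1.$$

On the ball $\mathcal B=\{X:\|X-U^\star\|_F\le d^{-9}\}$, each entry of $\mathsf T$ has first and second derivatives of norm $O(1)$. Also $d^3/p\le d^5$ and $\|E\|_\infty\lesssim\epsilon$. Summing over entries gives
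$$\|\nabla^2f(X)-\widehat{\mathcal H}\|\lesssim d^5(\|X-U^\star\|_F+\epsilon).\tag{17}$$
Hence $\frac12I\preceq\nabla^2f\preceq I/\eta'$ on $\mathcal B$.

*An approximate minimizer.* Put $\widetilde X=U^\star+\widehat{\mathcal H}^{-1}J^\top\mathcal P_\Omega E/(3p)$. Given $\Omega$, its coordinate in a basis direction $e$ is sub-Gaussian about that of $U^\star$, with parameter
$$O\big(\sigma\|\mathcal P_\Omega J\widehat{\mathcal H}^{-1}e\|_F/p\big)=O(\sigma/\sqrt p).$$
So $\|\widetilde X-U^\star\|_\infty\lesssim\epsilon$ w.h.p. By construction $\nabla f(U^\star)+\widehat{\mathcal H}(\widetilde X-U^\star)=0$. Since $rd\le d^{5/2}$, (17) gives $\|\nabla f(\widetilde X)\|_F\lesssim d^{15/2}\epsilon^2\ll\epsilon$.

*Convergence.* Both $X^K$ and $\widetilde X$ are within $d^{-10}$ of $U^\star$. By induction, the iterates without the safeguard stay in $\mathcal B$ and satisfy
$$\|U^t-\widetilde X\|_F\le(1-\eta'/2)^t\|X^K-\widetilde X\|_F+\epsilon.$$
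This gives (ii) until the safeguard acts. If it acts, then
$$d^{-12}\le2\|X^K-\widetilde X\|_F+\epsilon\lesssim d^{5/4}\bar\epsilon.$$
This forces $\epsilon\ge d^{-15}$, so (i) holds from then on. ∎

## Appendix B. Proofs for the initialization

Lemmas 5 and 6 and the sampling conditions give
$$\|T^\star\|_\infty+\|E\|_\infty\lesssim\delta\sqrt p\,d^{-3/4}\log^{-3/2}d.$$
Every mask has rate $\gtrsim p/\log d$. Consequently, the centered and rescaled entries below have standard deviation at most $s_0$ and modulus at most $b_0$, where
$$s_0\lesssim\frac{\delta}{d^{3/4}\log d},\qquad b_0\lesssim\frac\delta{\sqrt r\log^2d}.\tag{18}$$

### B.1 Proof of Lemma 10

Truncate $E$ at $C\sigma\sqrt{\log d}$ and recenter it. W.h.p. this changes each entry by at most $\sigma d^{-20}$, which is negligible here. Then $W=A-T^\star$ has centered entries obeying (18), independent over unordered triples. It is a sum of six tensors that each have independent entries, and we apply matrix Bernstein to each of them.

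First, the variance parameters $s_0^2d$ and $s_0^2d^2$ give
$$\max_i\|W_i\|\lesssim\delta,\qquad\Big\|\sum_iW_i^2\Big\|^{1/2}\lesssim s_0d\sqrt{\log d}+b_0\log d\lesssim d^{1/4}.$$
So $W$ satisfies the bounds (6).

Second, let $S$ be a fixed symmetric tensor satisfying (6). Both $\sum_iS_iW_i$ and $\sum_iS_i\otimes W_i$ have variance parameter $O(s_0^2d\|\sum_iS_i^2\|)$ and summands of norm $O(b_0)$. Hence w.h.p.
$$\Big\|\sum_iS_iW_i\Big\|+\Big\|\sum_iS_i\otimes W_i\Big\|\lesssim s_0d^{3/4}\sqrt{\log d}+b_0\log d\lesssim\delta.\tag{19}$$
The operations $\mathrm{offdiag}$ and $\mathrm{del}$ at most double a spectral norm. So (19) with $S=T^\star$ handles the terms that are linear in $W$.

For the quadratic terms, the $((j,j'),(l,l'))$ entry of $\sum_iW_i\otimes W_i$ is $\sum_iW_{ijl}W_{ij'l'}$. Its two factors come from the same unordered triple only when $\{j,l\}=\{j',l'\}$. Such entries either lie in the deleted block or sit at positions $((j,l),(l,j))$. The latter form a weighted permutation matrix of norm at most $\max_j\|W_j\|^2\lesssim\delta^2$.

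The rest is a sum over pairs of distinct triples. By decoupling, we may replace one factor by an independent copy $W'$. The result is $\mathrm{del}\sum_iW_i'\otimes W_i$ minus a weighted permutation matrix of norm $O(\delta^2)$. Now apply (19) with $S=W'$.

The matrix $\mathrm{offdiag}\sum_iW_i^2$ involves only distinct triples, so the same argument covers it. ∎

### B.2 Proof of Lemma 11

In (O), Lemmas 5 and 10 and formula (5) give $\|\Psi-Q\Lambda^2Q^\top\|\lesssim\delta$. Also $\rho_V\|V\|^2\lesssim\delta$ and $\rho_D\|V\|\le\sqrt{r\rho^3}\le\delta$.

In (U), the deleted parts of $\sum_i(T_i^\star)^2$ and of $\Phi$ have norm at most $d^2\|T^\star\|_\infty^2\lesssim\delta^2$. Moreover,
$$\sum_i(T_i^\star)^2=\bar U\Lambda(G\circ G)\Lambda\bar U^\top,\qquad\|G\circ G-I\|\le\delta^2.$$
With $B=\bar U\Lambda^2\bar U^\top$ and $\|x\|_B^2=\|x\|^2+x^\top Bx$, it follows that
$$|x^\top(\widehat B-B)y|\lesssim\delta\|x\|_B\|y\|_B.\tag{20}$$
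Applying this on $\ker B$ shows $n\le r$. Put $\widetilde V=L\bar U\Lambda$. Since $L\widehat BL^\top=I$ and $\|L\|^2\le2$, (20) gives $\|\widetilde V\|^2\le1+O(\delta)$.

We next bound the columns $\tilde v_a$ from below. Let $w$ be the component of $u_a$ in the discarded eigenspaces of $\widehat B$. Then
$$w^\top\widehat Bu_a=w^\top\widehat Bw\le\|w\|^2/2,$$
and (20) gives $w^\top Bw\le\|w\|^2$. By Cauchy–Schwarz,
$$w^\top Bu_a=\lambda_a^2\|w\|^2+\sum_{b\ne a}\lambda_b^2G_{ab}\langle w,u_b\rangle\ge\|w\|^2-\kappa\delta\|w\|.$$
Since $u_a^\top Bu_a=\lambda_a^2+O(\delta^2)$, comparing the last two displays through (20) gives $\|w\|\lesssim\delta$. A second application of Cauchy–Schwarz yields
$$\|u_a-w\|^4\le\|Lu_a\|^2\,(u_a^\top\widehat Bu_a-w^\top\widehat Bw)\le\|Lu_a\|^2(\lambda_a^2+O(\delta)).$$
Hence $\|\tilde v_a\|^2=1+O(\delta)$ and $\|V\|^2\le1+O(\delta)$. Therefore
$$\sum_{b\ne a}\langle v_a,v_b\rangle^2\le\|V\|^2-1\lesssim\delta.$$
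This gives $\rho_V\ll1$ and, by Gershgorin's theorem, $\|Q^\top Q-I\|\lesssim\delta$.

Finally, conjugating $\Phi_{\rm off}$ by $L\otimes L$ gives $(\widetilde V\otimes\widetilde V)D(\widetilde V\otimes\widetilde V)^\top$, where $D$ is diagonal with entries at most $\rho$ in modulus. So $\|\Psi-Q\Lambda^{-2}Q^\top\|\lesssim\delta$.

In both regimes, $\Psi$ is within $O(\delta)$ of a positive semidefinite matrix with the same range as $Q$ and nonzero eigenvalues at least $\kappa^{-2}/2$. The Davis–Kahan theorem and $\|Q^\top Q-I\|\lesssim\delta$ now give the matrix $F$. ∎

### B.3 Proof of Lemma 12

Define $\mathcal K_Z=(I_n\otimes Z^\top\otimes I_n)(Z\otimes Z)$. It maps $Y$ to $(\sum_{a,b}Y_{ab}Z_aZ_cZ_b)_c$, so
$$\mathcal M=\mathcal K_Z^\top\mathcal K_Z=(F\otimes F)\,\mathcal K_{ZF}^\top\mathcal K_{ZF}\,(F\otimes F)^\top.$$
The product formula gives $\|\mathcal K_{ZF}-\mathcal K_Q\|\ll1$. It therefore suffices to show that $\mathcal K_Q$ is within $o(1)$ of the map $Y\mapsto(Y_{cc}v_cv_c^\top)_c$.

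For any vectors $x_1,\dots,x_r$, put $\|x\|^2=\sum_a\|x_a\|^2$. We claim that
$$\sum_c\Big\|\sum_aQ_aQ_cx_a-v_cv_c^\top x_c\Big\|^2\ll\|x\|^2.\tag{21}$$
Expanding $Q_aQ_c$ leaves four sums, which satisfy
$$\sum_c\Big\|\sum_{a\ne c}\langle v_a,v_c\rangle\langle v_c,x_a\rangle v_a\Big\|^2\le\|V\|^2\rho_V^2\sum_{a,c}\langle v_c,x_a\rangle^2\le\rho_V^2\|V\|^4\|x\|^2,$$
$$\sum_c\Big\|\sum_a\langle v_a,D_cx_a\rangle v_a\Big\|^2\le\rho_D^2\|V\|^2\|x\|^2,\qquad\sum_c\Big\|\sum_a\langle v_c,x_a\rangle D_av_c\Big\|^2\le\rho_D^2\|V\|^2\|x\|^2,$$
$$\sum_c\Big\|\sum_aD_aD_cx_a\Big\|^2\le\rho_D^4\|x\|^2.$$
Together with Lemma 11, these prove (21).

Apply (21) column by column to $N_a=\sum_bY_{ab}Q_b$, for which $\sum_a\|N_a\|_F^2\le4\|Y\|_F^2$. It shows that $\mathcal K_QY$ is within $o(\|Y\|_F)$ of $(v_cv_c^\top N_c)_c$. Finally, $N_c$ is symmetric and
$$\|N_cv_c-Y_{cc}v_c\|\le(\rho_V\|V\|+\rho_D)\Big(\sum_bY_{cb}^2\Big)^{1/2}.$$
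Squaring and summing over $c$ finishes the proof. ∎

### B.4 Proof of Lemma 13

In this proof $O(\cdot)$ hides only absolute constants, and $\varepsilon_0$ is much smaller than $c_\star$.

*Every listed vector is accurate.* If $x$ passes the test, then
$$\max_b\langle x,f_b\rangle^2\ge\sum_b\langle x,f_b\rangle^4\ge0.8.$$
The matrix $\mathcal M(x\otimes x)$ is within $\varepsilon_0$ of $\sum_b\langle x,f_b\rangle^2f_bf_b^\top$, whose top spectral gap is at least $0.6$. By Wedin's theorem, its top singular vector is within $O(\varepsilon_0)$ of some $\pm f_b$. The inner-product check appends it exactly when $b$ is new.

*Deflation is accurate.* Let $F_S$ hold the true vectors already found, with matching signs. It lies in $\mathcal C$ and has norm at most $1$. So $\|\widetilde F\|\le2$, and the columns of $\widetilde F$ are within $2c_\star$ of those of $F_S$. By (4),
$$\|\widetilde F\odot\widetilde F-F_S\odot F_S\|\le6c_\star.$$
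The deflated matrix is thus within $O(c_\star)$ of the projector onto the span of the $k$ missing vectors $f_a\otimes f_a$. By Davis–Kahan, there is an orthonormal basis $(h_a)$ of $\mathbb R^k$ with
$$\mathcal Z=\sum_{a\notin S}f_a\otimes f_a\otimes h_a+\mathcal D,\qquad\|\mathcal D\|_F=O(c_\star\sqrt k).$$
Each clipping is a projection onto a convex set containing the displayed sum, so this bound survives. The second clipping multiplies mode 2 by a contraction. Hence both unfoldings end with norm at most $1$.

*Each round finds half of the missing vectors.* By averaging, for at least half of the missing $a$, the matrices $\mathcal D(f_a,\cdot,\cdot)$, $\mathcal D(\cdot,f_a,\cdot)$ and $\mathcal D(\cdot,\cdot,h_a)$ all have Frobenius norm $O(c_\star)$.

Fix such an $a$. Write $\xi=\xi_ah_a+\xi'$ with $\xi'\perp h_a$, and put $Y'=\mathcal Z(\cdot,\cdot,\xi')$ and $t_0=\sqrt{2\log8r}$. The Gaussian series bound and Markov's inequality show that, with probability at least $1/2$,
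$$\|Y'\|\le t_0,\qquad\|Y'f_a\|+\|Y'^\top f_a\|=O(c_\star).$$
Independently, $\xi_a\ge1.2t_0$ with probability at least $c/r^2$.

On both events, $\mathcal Z(\cdot,\cdot,\xi)/\xi_a$ is within $O(c_\star)$ of $f_af_a^\top+N$, where $Nf_a=N^\top f_a=0$ and $\|N\|\le5/6$. Then $x$ is within $O(c_\star)$ of $\pm f_a$ and passes the test. W.h.p. this happens in at least one of the $\lceil r^2\log^2d\rceil$ trials. ∎

### B.5 Proof of Lemma 14

The matrix $Z\hat f_a$ is within $o(1)$ of $\pm v_av_a^\top$ in spectral norm. So its top left singular vector $y$ is within $o(1)$ of $\pm v_a$.

Condition on $E$ and on everything used before the current mask. For the current unit vector $x$, put $c=\bar U^\top x$ and $\nu=\min_\pm\|x\pm u_a\|$. One step gives
$$z=\lambda_ac_a^2(u_a+h),\qquad h=\frac{g+w}{\lambda_ac_a^2},\qquad g=\sum_{b\ne a}\lambda_bc_b^2u_b,\qquad w=(E+W)(\cdot,x,x).$$
Here $W$ has independent centered entries obeying (18). For fixed $\|v\|\le1$, Bernstein's inequality gives w.h.p.
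$$|W(v,x,x)|\lesssim\delta\big(\rho+\|v\|_\infty\|x\|_\infty^2\big),\qquad\|w\|\lesssim\delta\big(d^{-1/4}+r^{-1/2}\|x\|_\infty^2\big).\tag{22}$$

**Regime (O).** Initially $\nu\ll1$. Expanding around $u_a$ and using Lemma 5 gives $\|g\|\le3\|M_a\|+O(\nu^2)$. Since $r\ge\sqrt d$, we obtain $\|h\|\lesssim\sqrt{\delta\rho}+\nu^2$. The next error is at most $2\|h\|\le\nu/2+O(\sqrt{\delta\rho})$. At the last step, both $\nu$ and $\|h\|$ are therefore $O(\sqrt{\delta\rho})$. This implies (8).

**Regime (U).** By Lemma 11 and its proof, $\Lambda\bar U^\top L^\top y$ is within $o(1)$ of $\pm e_a$, and $\|L\|\le\sqrt2$. So for some $\sqrt\delta\le\omega\ll1$, the starting vector satisfies
$$|c_a|\ge\frac1{2\kappa},\qquad\sum_{b\ne a}c_b^2\le\omega^2.\tag{23}$$
Put
$$m=\max\{\|x\|_\infty,\max_{b\ne a}|c_b|\},\qquad\psi=\max\{\rho,m,\sqrt\rho\,\nu\}\le1.$$
Under (23), incoherence gives, for $v\in\mathcal V$,
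$$\|g\|\lesssim\omega(m+\sqrt\rho),\qquad|\langle v,g\rangle|\lesssim\omega(m+\rho),\qquad\|\bar U^\top g\|\lesssim\omega^2.$$
By Lemma 6, $|E(v,x,x)|\lesssim\delta(\rho+\sqrt\rho\,\nu)$. Together with (22), this gives $|\langle v,w\rangle|\lesssim\delta\psi$ and $\|\bar U^\top w\|\lesssim\|\bar U\|\|E\|+\delta\sqrt r\rho\lesssim\delta$. Therefore
$$\|h\|\lesssim\omega(m+\sqrt\rho),\qquad\max_{v\in\mathcal V}|\langle v,h\rangle|\lesssim\omega\psi,\qquad\|\bar U^\top h\|\lesssim\omega^2.\tag{24}$$

The next iterate is $(u_a+h)/\|u_a+h\|$. It satisfies (23), because $\|h\|\ll1$ and $2(\delta+O(\omega^2))\le\omega$. By (24), its value of $\psi$ is at most $2\rho+\psi/2$.

Hence $\psi\le5\rho$ during the last two steps. In the last step, (24) then gives $\nu,\|h\|\ll\sqrt\rho$ and $|\langle v,h\rangle|\ll\rho$. So $c_a^2$ and $\|u_a+h\|^2$ are both $1+o(\rho)$. Thus
$$x_a^{\rm init}=\lambda_a^{1/3}(1+o(\rho))(u_a+h),$$
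which proves (7). ∎

## Appendix C. Proofs of Proposition 2 and Corollary 4

### C.1 Proof of Proposition 2

Let $k=4^j$ be the least power of four with $k\ge2d/\mu$, so that $4\le k<8d/\mu$. On $\mathbb G=\mathbb F_2^j\times\mathbb F_2^j$, define $\varphi(s,s')=(-1)^{s\cdot s'}$. For every $b\in\mathbb G$,
$$\Big|\sum_{a\in\mathbb G}\varphi(a)(-1)^{a\cdot b}\Big|=\sqrt k.\tag{25}$$

Let $d'=k\lfloor d/k\rfloor>d/2$. Label the first $d'$ coordinates by elements $\iota(i)\in\mathbb G$, using each label equally often. For $a\in\mathbb G$, define vectors supported on these coordinates by
$$y_a(i)=\frac{\varphi(a)(-1)^{a\cdot\iota(i)}}{\sqrt{d'}},\qquad z_a(i)=\varphi(\iota(i))\,y_a(i).$$
The two families are orthonormal bases of the same subspace. Hence $\sum_ay_ay_a^\top=\sum_az_az_a^\top$. By (25), $|\langle y_a,z_b\rangle|=k^{-1/2}$.

For any $h\ne0$, consider
$$T_s=\sum_a(y_a+sh)^{\otimes3}+\sum_a(z_a-sh)^{\otimes3}.$$
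The terms linear in $s$ cancel by the identity above, and the cubic terms cancel as well. So $T_s=T_{-s}$, although the two sets of factors differ for small $s\ne0$.

At $s=0$, (25) gives $\|T_0\|_\infty^2\le4k/d'^3$ and $\|T_0\|_F^2\ge2k-2\sqrt k\ge k$. All three inequalities of Definition 1 are therefore strict. By continuity they persist for small $|s|$, with $\kappa\le2$ and $r=2k\le16d/\mu$. ∎

### C.2 Proof of Corollary 4

The safeguard keeps $U^t$ within $d^{-12}$ of $X^K$. So the entry and inner-product bounds of Appendix A hold for $X=U^t$. The matrices $X\odot X$, $U^\star\odot X$ and $U^\star\odot U^\star$ have norm $O(1)$ in (U). In (O), they have norm $O(\sqrt{1+r/d})$ by (4) and Lemma 5. The Frobenius bounds now follow from (9) and $\|T^\star\|_F^2\ge r/2$.

In (U), (9) also gives
$$\|T^t-T^\star\|_\infty\lesssim\sqrt r\rho^2\|U^t-U^\star\|_{2,\infty}\lesssim r\rho^3\,\mathsf{err}_t.$$
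Combining this with $\|T^\star\|_\infty\gtrsim\sqrt{r/d^3}$ proves the entrywise bound. ∎

## Appendix D. Auxiliary results

### D.1 Standard tools

Besides the Davis–Kahan and Wedin theorems and standard sub-Gaussian bounds, we use the following results. For independent centered $n_1\times n_2$ random matrices $Y_j$, the variance parameter is
$$s^2=\max\Big\{\Big\|\sum_j\mathbb EY_jY_j^\top\Big\|,\ \Big\|\sum_j\mathbb EY_j^\top Y_j\Big\|\Big\}.$$

- **Matrix Bernstein and matrix series** [Tro12]. If $\|Y_j\|\le b$, then
$$\mathbb P\Big(\Big\|\sum_jY_j\Big\|\ge t\Big)\le(n_1+n_2)\exp\Big(-\frac{t^2/2}{s^2+bt/3}\Big).$$
For Gaussian or Rademacher series with fixed matrix coefficients, the bound holds with $b=0$.
- **Decoupling** [dlPM95]. Let $\xi_j$ be independent, let $\xi'$ be an independent copy of the sequence, and let the functions $h_{jl}$ take values in a normed space. Then, for an absolute $C$,
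$$\mathbb P\Big(\Big\|\sum_{j\ne l}h_{jl}(\xi_j,\xi_l)\Big\|\ge t\Big)\le C\,\mathbb P\Big(C\Big\|\sum_{j\ne l}h_{jl}(\xi_j,\xi_l')\Big\|\ge t\Big).$$
- **Independent columns** [Ver12, Theorem 5.62]. Let $Y$ have $r\le N$ independent unit columns $y_a\in\mathbb R^N$ with $\mathbb Ey_ay_a^\top=I/N$. Then
$$\mathbb E\|Y^\top Y-I\|\le C\Big(\log r\cdot\mathbb E\max_a\sum_{b\ne a}\langle y_a,y_b\rangle^2\Big)^{1/2}.$$

### D.2 Proof of Lemma 5

In (U) we have $r\rho^2\le\delta^2$. Gershgorin's theorem gives $\|\bar U\|^2\le1+r\rho$, $\|G\circ G-I\|\le r\rho^2$ and $\|G\circ G\circ G-I\|\le r\rho^3$. These imply the first display. They also imply (6), using $\|T_i^\star\|\le d\|T^\star\|_\infty$ and the formula for $\sum_i(T_i^\star)^2$ in Appendix B.2.

In (O), condition (3) and $r\ge\sqrt d$ give $d\ge\delta^{-2}\log^{10}d$ and $r\rho^3\le\delta^2p\log^{-5/2}d$. Standard bounds on the sphere give, w.h.p.,
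$$\|\bar U\|_\infty+\max_{a\ne b}|G_{ab}|\le C\sqrt{\log d/d},\qquad\|\bar U\|^2\le C(1+r/d).$$
Hence $\rho\|\bar U\|^2\log d\lesssim\delta$, and $\|T^\star\|_F^2=(1+o(1))\sum_a\lambda_a^2$.

Condition on the lines $\{\pm u_a\}$. The signs are then independent Rademacher variables. Hoeffding's inequality gives $\|T^\star\|_\infty^2\le C\log^4d\,\|T^\star\|_F^2/d^3$, so Definition 1 holds with $\mu=\log^5d$. The series bound gives
$$\|M_a\|\lesssim\rho\|\bar U\|\sqrt{\log d}\lesssim\sqrt{\delta\rho}.$$

After decoupling the signs, $\Phi_{\rm off}$ becomes a Rademacher series $\sum_a\pm\lambda_a\Pi_a\otimes M_a'$. The $M_a'$ depend only on the second copy of the signs and obey the same bound as $M_a$. The variance parameter is $O(\|\bar U\|^2\max_a\|M_a'\|^2)$. Thus $\|\Phi_{\rm off}\|\lesssim\rho\|\bar U\|^2\log d\lesssim\delta$.

By sign and permutation symmetry, the normalized columns of $Q$ are isotropic in the space of symmetric matrices with zero diagonal. W.h.p. their pairwise inner products are $O(\log d/d)$, and $\|Q_a\|_F^2=1-O(\log d/d)$. The independent-columns bound gives expected deviation
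$$O\big(\sqrt{r\log^3d}/d\big)=O(\delta d^{-1/4}).$$
By Markov's inequality, $\|Q^\top Q-I\|\lesssim\delta$ with probability $1-O(d^{-1/4})$. Also $G\circ G\succeq Q^\top Q$.

For a unit vector $x$, put $c=\bar U^\top x$ and $S=\sum_ac_a^4$. Then
$$S^2\le\Big\|\sum_ac_a^3u_a\Big\|^2\le S+\rho\Big(\sum_a|c_a|^3\Big)^2\le(1+\rho\|\bar U\|^2)S,$$
so $S\le2$. By (5) and Cauchy–Schwarz, for unit $x,y$,
$$\|T^\star(\cdot,x,y)\|^2=\langle x\otimes x,\Phi(y\otimes y)\rangle\le2\kappa^2+\|\Phi_{\rm off}\|.$$
This bounds $\|T^\star\|$ and every $\|T_i^\star\|$.

Finally, split the unfolding of $T^\star$ into the columns indexed by pairs $(j,j)$ and the remaining columns. Its norm is at most $d\|T^\star\|_\infty+\|\bar U\Lambda Q^\top\|\lesssim\rho^{-1/2}$. This completes (6). ∎

### D.3 Proof of Lemma 6

For a fixed tensor $S$, the variable $\langle E,S\rangle$ is sub-Gaussian with parameter at most $\sqrt6\sigma\|S\|_F$. Union bounds control $\|E\|_\infty$ and all values of $E$ on triples from $\{e_i\}\cup\{u_a\}$. Nets on the unit spheres control $\|E\|$ and $\|N^0\|$; the latter uses $r\le d$ and $\|U^\star\odot U^\star\|\lesssim1$.

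The weighted sum of squares has weights at most $\rho^4$ that sum to $1$. The sub-exponential Bernstein inequality therefore bounds it by $O(\sigma^2)$.

It remains to treat $z=E(e_i,u_a,\cdot)$. The bounds just proved give $\|z\|\lesssim\sigma\sqrt d$ and $|z_i|+|\langle z,u_b\rangle|\lesssim\sigma\sqrt{\log d}$. These yield the first two properties of $d^{1/4}z$.

Let $z'$ and $u'$ be $z$ and $u_b$ with the $i$-th coordinate zeroed. The value $E(z',u',u')$ uses only entries of $E$ that avoid the index $i$, and these are independent of $z$. Hence w.h.p.
$$|E(z,u_b,u_b)|\lesssim\sigma\sqrt{\log d}\,\|z\|+\|E\|\big(|z_i|+\rho\|z\|\big)\lesssim\sigma^2\sqrt{\mu d\log d}\le\sigma\sqrt{\log d}.$$
This is the third property. ∎

## References

- [AGHKT14] A. Anandkumar, R. Ge, D. Hsu, S. Kakade, M. Telgarsky. Tensor decompositions for learning latent variable models. *JMLR*, 2014.
- [AGJ14] A. Anandkumar, R. Ge, M. Janzamin. Guaranteed non-orthogonal tensor decomposition via alternating rank-1 updates. arXiv:1402.5180.
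- [BM16] B. Barak, A. Moitra. Noisy tensor completion via the sum-of-squares hierarchy. arXiv:1501.06521.
- [CLPC19] C. Cai, G. Li, H. V. Poor, Y. Chen. Nonconvex low-rank tensor completion from noisy data. arXiv:1911.04436.
- [CLY26] J.-F. Cai, X. Lu, J. You. Near-optimal nonconvex matrix completion. arXiv:2609.17048.
- [CPC23] C. Cai, H. V. Poor, Y. Chen. Uncertainty quantification for nonconvex tensor completion. *IEEE Trans. Inf. Theory*, 2023.
- [DdLST22] J. Ding, T. d'Orsi, C.-H. Liu, D. Steurer, S. Tiegel. Fast algorithm for overcomplete order-3 tensor decomposition. arXiv:2202.06442.
- [dlPM95] V. de la Peña, S. Montgomery-Smith. Decoupling inequalities for the tail probabilities of multivariate U-statistics. *Ann. Probab.*, 1995.
- [GM15] R. Ge, T. Ma. Decomposing overcomplete 3rd order tensors using sum-of-squares algorithms. *APPROX/RANDOM*, 2015.
- [HSS19] S. Hopkins, T. Schramm, J. Shi. A robust spectral algorithm for overcomplete tensor decomposition. *COLT*, 2019; arXiv:2203.02790.
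- [JO14] P. Jain, S. Oh. Provable tensor factorization with missing data. arXiv:1406.2784.
- [KP20] B. Kivva, A. Potechin. Exact nuclear norm, completion and decomposition for random overcomplete tensors via degree-4 SOS. arXiv:2011.09416.
- [LC10] L.-H. Lim, P. Comon. Multiarray signal processing: tensor decomposition meets compressed sensing. arXiv:1002.4935.
- [LM20] A. Liu, A. Moitra. Tensor completion made practical. arXiv:2006.03134.
- [MS18] A. Montanari, N. Sun. Spectral algorithms for tensor completion. arXiv:1612.07866.
- [MSS16] T. Ma, J. Shi, D. Steurer. Polynomial-time tensor decompositions with sum-of-squares. arXiv:1610.01980.
- [PS17] A. Potechin, D. Steurer. Exact tensor completion with sum-of-squares. arXiv:1702.06237.
- [SS17] T. Schramm, D. Steurer. Fast and robust tensor decomposition with applications to dictionary learning. arXiv:1706.08672.
- [TMPTC22] T. Tong, C. Ma, A. Prater-Bennette, E. Tripp, Y. Chi. Scaling and scalability: provable nonconvex low-rank tensor estimation from incomplete measurements. arXiv:2104.14526.
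- [Tro12] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
- [Ver12] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027.
- [XYZ21] D. Xia, M. Yuan, C.-H. Zhang. Statistically optimal and computationally efficient low rank tensor completion from noisy entries. *Ann. Statist.*, 2021.
- [ZX18] A. Zhang, D. Xia. Tensor SVD: statistical and computational limits. *IEEE Trans. Inf. Theory*, 2018.
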